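\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{\bf Emulation under effect heredity: the minimax rate for non-sequential designs in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Emulators of expensive computer codes often assume that the response surface is close to a small model which obeys effect heredity. We determine how many runs this assumption requires. Consider a deterministic code with $d$ inputs whose $L^2$ distance from the best hereditary Fourier model with at most $t$ real basis functions is at most $(t+1)^{-\alpha}$, for every $t$. The active inputs, interaction orders and degrees are unknown and unrestricted. We prove that the minimax root mean squared error over non-sequential, possibly random, designs with $n$ runs has order $\min\{1,\log(2d)/n\}^{\alpha}$ for all $n$ and $d$, with constants depending only on $\alpha$. One emulator attains this rate for every $\alpha$ from independent uniform runs, with no logarithmic factor in $n$. The factor $\log(2d)$ is necessary even for two-factor interactions, and even when $n$ is far larger than $d$. For the same accuracy $\varepsilon$, a Gaussian process with a fixed kernel needs $d^{\Omega(\log(1/\varepsilon))}$ runs when $d$ is large. The main tool is a new Fourier inequality whose constant does not grow with dimension. The results concern run size: our emulator is not Bayesian, and its running time is quasi-polynomial in general.
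\end{abstract}

\section{Introduction}

A single run of a scientific simulator can take days, so the number of runs is the main cost of building an emulator. The usual emulator is a Gaussian process (GP; see \citealp{santner}), whose accuracy can deteriorate quickly as the number of inputs $d$ grows. Experimenters have long met this difficulty with the principles of effect sparsity, hierarchy and heredity \citep{hamada}: few effects matter, simple effects matter most, and an effect enters a model only together with its parents.

\citet{tang} built these principles into a prior on basis coefficients, the hierarchical shrinkage GP, and proved posterior consistency. They asked whether this structure leads to rates which escape the curse of dimensionality of standard GPs. Behind their question is one that does not depend on a choice of prior. \textit{If a deterministic code is well approximated by unknown hereditary models, how many runs are needed to emulate it?}

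The best existing answers come from approximation theory, where hereditary models are called lower sets. For models of size $s$, a union bound makes least squares stable on all of them with order $s^2\log(2d)$ runs \citep{cmn,dai}. Compressed sensing lowers this to order
\begin{equation}\label{eq:known}
s\,\log^2(2s)\,\min\{d+\log s,\ \log(2s)\log(2d)\},
\end{equation}
with size counted as in Section \ref{sec:model}; see \citet{cdtw} and \citet{abw}. Recent work on unknown anisotropy and on truncation errors \citep{ag,abg} also relies on compressed sensing and inherits such factors. Logarithmic or larger losses remain for randomized methods which treat one function at a time, including sparse Fourier transforms \citep{nakos} and median lattice rules \citep{pan}. When the right models are \textit{known}, multilevel Monte Carlo attains algebraic rates with no loss \citep{krieg}. To our knowledge, the exact price of not knowing them had not been identified.

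We show that this price is a factor of order $\log(2d)$. From $Cs\log(2d)$ independent uniform runs, with $C$ an absolute constant, our emulator inherits every algebraic rate of best hereditary $s$-term approximation (Theorem \ref{thm:upper}). It assumes only that the surface is square integrable. No non-sequential design and no emulator can do better by more than a constant factor, for any $n$ or $d$ (Theorem \ref{thm:minimax}). The guarantee is in mean square for each fixed surface. The results behind \eqref{eq:known} use more runs, but they hold for all surfaces at once and give exact recovery of exactly sparse ones, which we do not claim.

The emulator combines known devices: multilevel residual correction \citep{ww,krieg}, a median of means \citep{ny,hsu}, and slowly growing blocks of coefficients \citep{ct}. The new work lies in two places. First, the residual can concentrate on a tiny region, which makes the errors of different coefficients strongly correlated. A union bound over candidate frequencies would handle this at the cost of another factor $\log s$. We avoid it with an inequality which bounds the total size of the correlated blocks in all dimensions (Theorem \ref{thm:coh}). Second, exact observations can carry unlimited information, so the usual lower bounds for noisy regression do not apply. We construct surfaces whose smaller effects hide the largest one.

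Section \ref{sec:model} sets up the problem and Section \ref{sec:alg} describes the emulator. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} discusses what remains open. All proofs are in the Appendix.

\section{Model Specification}\label{sec:model}

\subsection{Hereditary models}

We identify the input space $[0,1)^d$ with the torus $\T^d$, and write $\|\cdot\|$ for both the $L^2$ and the Euclidean norm. A real response surface $f\in L^2(\T^d)$ has the expansion
\[
f=\sum_{k\in\Z^d}\theta_k(f)\phi_k,\qquad \phi_k(x)=e^{2\pi \mathrm{i}\,k\cdot x}.
\]
A finite, possibly empty, set $S\subset\Z^d$ is \textit{hereditary} if
\begin{equation}\label{eq:her}
k\in S\ \text{ and }\ |l_m|\le|k_m|\ \text{ for all }m\quad\Longrightarrow\quad l\in S.
\end{equation}
Its size $|S|$ is the number of real basis functions in the model. Thus an interaction of $q$ inputs at given degrees counts $2^q$ times, once for each product of sines and cosines. The error of best hereditary approximation is
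\[
a_t(f)=\min\Big\{\Big(\sum_{k\notin S}|\theta_k(f)|^2\Big)^{1/2}:\ S\text{ hereditary},\ |S|\le t\Big\},\qquad t=0,1,2,\ldots
\]
In particular, $a_0(f)=\|f\|$. For $\alpha>0$, define
\[
\mathcal F_{\alpha,d}=\{f\in C(\T^d):\ a_t(f)\le(t+1)^{-\alpha}\text{ for all }t\ge0\}.
\]

\subsection{Designs and risk}

A \textit{non-sequential design} is a random vector $(x_1,\ldots,x_n)$ of inputs whose law does not depend on $f$. Fixed designs, Latin hypercubes and scrambled nets are examples. An emulator $\hat f$ is any measurable, possibly randomized, function of the design and the outputs. For a deterministic code the outputs are $y_i=f(x_i)$, and the minimax risk is
\[
\mathcal R_\alpha(n,d)=\inf_{\text{design},\,\hat f}\ \sup_{f\in\mathcal F_{\alpha,d}}\E\|\hat f-f\|^2 .
\]

\subsection{Weaker heredity and other bases}

Theorem \ref{thm:upper} below has two immediate extensions. First, its proof uses \eqref{eq:her} only when $l$ and $k$ involve the same inputs. It therefore remains true when $a_t$ is defined by this weaker requirement, which lets an interaction enter without some or all of its main effects.

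Second, periodicity can be avoided by reflection. For $f$ on $[0,1]^d$, let $g(x)=f(2|x_1|,\ldots,2|x_d|)$ on $[-1/2,1/2)^d$. Halving a uniform input for $f$ and attaching independent random signs gives a uniform input for $g$. The theorem then applies to the cosine expansion of $f$, with a term in $q$ inputs counted $2^q$ times. A change of variables gives the same statement for Chebyshev expansions under the arcsine measure.

\section{The Emulator}\label{sec:alg}

\subsection{Grouping frequencies into cells}

Partition the positive integers into a family $\mathcal I$ of intervals as follows. The integers $1,\ldots,2d-1$ are singletons. For each $j\ge1$, the range $[2^jd,2^{j+1}d)$ is cut into $d$ consecutive intervals of length $2^j$. A \textit{cell} is a product $Q=Q_1\times\cdots\times Q_d$ in which each $Q_m$ is either $\{0\}$ or $I\cup(-I)$ for some $I\in\mathcal I$. The cells partition $\Z^d$. They are narrow enough that rounding a model up to whole cells costs a bounded factor in every dimension.

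\begin{lemma}\label{lem:cover}
The cells which meet a hereditary set $S$ have total size at most $3|S|$.
\end{lemma}

We write $\theta_Q(f)=(\theta_k(f))_{k\in Q}$ and $\phi_Q(x)=(\phi_k(x))_{k\in Q}$.

\subsection{Multilevel training}

Algorithm \ref{alg:main} fits models of roughly doubling size. Each stage estimates the coefficients of the current residual from fresh runs, takes a median within each cell, and keeps the cells with the most energy. Here $C_0$ is a sufficiently large absolute constant, and ties are broken by a fixed rule.

\begin{algorithm}[!t]
\caption{Multilevel cell selection}\label{alg:main}
\textit{Inputs}: data $\{(x_i,y_i)\}_{i=1}^n$, model size $s\ge1$.
\begin{algorithmic}[1]
\State Set $r_0=\lceil C_0\log(2d)\rceil$, $N=\lfloor n/(200r_0)\rfloor$, $J=\lfloor\log_2s\rfloor$ and $f_{J+1}=0$.
\For{$j=J,J-1,\ldots,0$}
\State Set $s_j=\lfloor s/2^j\rfloor$, $r_j=r_0+j$ and $N_j=\lceil N2^{-j/2}\rceil$.
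\State Take $8r_j$ disjoint groups of $N_j$ unused runs.
\State For each group $i$ and each cell with $|Q|\le3s_j$, compute
\[
b_{i,Q}=\theta_Q(f_{j+1})+\frac1{N_j}\sum_{(x,y)\text{ in group }i}\{y-f_{j+1}(x)\}\,\overline{\phi_Q(x)}.
\]
\State Among closed balls centered at some $b_{i,Q}$ which contain more than half of the $b_{i,Q}$, find the smallest. Call its center $\tilde\theta_Q$.
\State Choose a family $\mathcal T$ of cells, of total size at most $3s_j$, which maximizes $\sum_{Q\in\mathcal T}\|\tilde\theta_Q\|^2$.
\State Set $f_j=\sum_{Q\in\mathcal T}\sum_{k\in Q}\tilde\theta_k\phi_k$.
\EndFor
\State Return $\hat f=f_0$.
\end{algorithmic}
\end{algorithm}

If $N\ge s$, then $N_j\le2N2^{-j/2}$, and the number of runs used is at most
\[
16N\sum_{j\ge0}(r_0+j)2^{-j/2}\le200r_0N\le n.
\]
The choice of $\mathcal T$ is a knapsack problem, which dynamic programming solves. The main computational cost is the list of cells. A cell of size at most $3s$ involves at most $\log_2(3s)$ inputs, so the running time is quasi-polynomial in $n$ and $d$.

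\section{Rate results}\label{sec:theory}

\subsection{An upper bound for every response surface}

We use the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item \textit{Random design}: the inputs $x_1,\ldots,x_n$ are independent and uniform on $\T^d$.
\item \textit{Outputs}: $y_i=f(x_i)+\xi_i$, where $f\in L^2(\T^d)$ is real. The $\xi_i$ are i.i.d., independent of the design, with mean zero and variance $\sigma^2\ge0$.
\end{enumerate}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose \textup{(A1)} and \textup{(A2)} hold, $d,s\ge1$, and $n\ge Cs\log(2d)$. Then Algorithm \ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E\|\hat f-f\|^2\le2\sum_{j\ge0}2^{-j^2/4}\,a_{\lfloor s/2^j\rfloor}(f)^2+C\sigma^2\,\frac{s\log(2d)}n .
\end{equation}
\end{theorem}

The weights $2^{-j^2/4}$ decay faster than any geometric sequence. The sum in \eqref{eq:main} is therefore $O_\alpha(s^{-2\alpha})$ on $\mathcal F_{\alpha,d}$, for every $\alpha$. For a deterministic code one takes the largest permitted $s$, so no tuning is needed.

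The proof rests on the next inequality. For a cell $Q$, let $\kappa_Q=|Q|^{-1}\sum_{k\in Q}\phi_k$. This kernel is real and bounded by one in absolute value.

\begin{theorem}[Coherence inequality]\label{thm:coh}
There is an absolute constant $C_0$ such that, for every $d\ge1$, every $r\ge C_0\log(2d)$, and every bounded $\nu\ge0$ on $\T^d$ with $\int\nu\le1$,
\begin{equation}\label{eq:coh}
\sum_{Q}|Q|\Big(\int\kappa_Q^2\,\nu\Big)^{r}\le e\,\|\nu\|_\infty .
\end{equation}
The sum is over all cells.
\end{theorem}

In our application, $\nu$ is the autocorrelation of the squared, truncated residual. The integral $\int\kappa_Q^2\nu$ bounds the chance that one group of runs is misleading about $Q$, and its $r$-th power bounds the chance that the median is. Inequality \eqref{eq:coh} then controls the expected total size of all misleading cells. It is essential that $\|\nu\|_\infty$ appears to the first power, since this quantity is comparable to the group size.

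\subsection{The minimax rate for deterministic codes}

\begin{theorem}[Minimax rate]\label{thm:minimax}
For every $\alpha>0$ there are constants $0<c_\alpha\le C_\alpha<\infty$ such that, for all $n,d\ge1$,
\[
c_\alpha\min\Big\{1,\frac{\log(2d)}n\Big\}^{2\alpha}\le\mathcal R_\alpha(n,d)\le C_\alpha\min\Big\{1,\frac{\log(2d)}n\Big\}^{2\alpha}.
\]
The upper bound is attained under \textup{(A1)} by one emulator which does not depend on $\alpha$. The lower bound holds already for surfaces with no interaction of more than two inputs.
\end{theorem}

Thus root mean squared error $\varepsilon$ costs $\Theta_\alpha(\varepsilon^{-1/\alpha}\log(2d))$ runs for small $\varepsilon$. On these classes, no space-filling design improves on independent sampling by more than a constant factor. The factor $\log(2d)$ persists for large $n$ because an input may be active only in a thin slab of the input space. A non-sequential design must place order $\log(2d)$ runs in most slabs to learn which input it is.

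\subsection{Comparison with Gaussian processes}

Given the design, the posterior mean of a GP with a fixed kernel is an affine function of the outputs. Part (a) below applies a standard dimension argument (see \citealp{barron}) to such emulators. Part (b) shows that our emulator loses little when a stationary GP is the right tool.

\begin{proposition}\label{prop:gp}
Consider deterministic codes.
\begin{enumerate}[label=(\alph*)]
\item Let $\binom dq\ge2n$. For every non-sequential design and every emulator which is affine in the outputs,
\[
\sup_{f\in\mathcal F_{\alpha,d}}\E\|\hat f-f\|^2\ge\tfrac12\,3^{-2q\alpha}.
\]
\item Let $\gamma_k>0$ be summable kernel eigenvalues which are a nonincreasing function of each of $|k_1|,\ldots,|k_d|$. Suppose their decreasing rearrangement satisfies $\gamma^*_t\le D\gamma^*_{2t}$ for all $t\ge1$. Under \textup{(A1)} with $n\ge Cs\log(2d)$, Algorithm \ref{alg:main} satisfies
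\[
\E\|\hat f-f\|^2\le C_D\,\gamma_s^*\sum_k|\theta_k(f)|^2/\gamma_k ,
\]
where $C_D$ depends only on $D$.
\end{enumerate}
\end{proposition}

By (a), root mean squared error $3^{-q\alpha}/2$ requires more than $\frac12\binom dq$ runs for any fixed kernel. Theorem \ref{thm:minimax} reaches it with $O_\alpha(3^q\log(2d))$ runs. Part (a) does not cover kernels fitted to the outputs.

In (b), the worst squared error on the unit ball of the kernel's Hilbert space is at least $\gamma^*_{s+1}$ for any $s$ fixed runs, even when the kernel is known. Our emulator attains this order without knowing the kernel, from $O(\log(2d))$ times as many random runs. For fixed $d$, this covers the periodic Hilbert--Sobolev spaces of continuous functions with unknown anisotropic or mixed smoothness, with no logarithmic loss.

\section{Conclusion}\label{sec:conc}

For deterministic codes and non-sequential designs, effect heredity reduces the dependence on dimension to exactly one logarithm. This identifies the improvement over fixed-kernel GPs that structured emulators can hope for, and gives a benchmark for the prior of \citet{tang}. We have not shown that their posterior attains it.

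Several questions remain. Our absolute constants are large, and a practical algorithm with the same guarantee would be valuable. We do not know whether the sum in \eqref{eq:main} can be replaced by a multiple of $a_s(f)^2$ at the same run size, and we do not claim that its noise term is sharp for all $d$. Finally, a sequential design could return to the slab in our lower bound, so it may need fewer runs.

\appendix
\section{Technical Proofs}

Throughout, $C$ denotes an absolute constant which may change between lines, and $|G|$ denotes Lebesgue measure when $G\subset\T$.

\subsection{Proof of Lemma \ref{lem:cover}}

\begin{proof}
Fix a set $A$ of inputs. Let $S_A\subset\{1,2,\ldots\}^A$ consist of the vectors $(|k_m|)_{m\in A}$ for those $k\in S$ with support $A$. This set is downward closed, and $|S|=\sum_A2^{|A|}|S_A|$. For $v\in I\in\mathcal I$, let $\ell(v)=\min I$. The cell of a frequency $k$ with support $A$ meets $S$ exactly when $(\ell(|k_m|))_{m\in A}\in S_A$.

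Take preimages of $S_A$ under $\ell$, one coordinate at a time. Each set obtained is downward closed, since $\ell$ is nondecreasing. At each step, a nonempty line $\{1,\ldots,v\}$ with $v\in I$ becomes $\{1,\ldots,\max I\}$, and $\max I\le(1+1/d)v$. The total size therefore grows by a factor of at most $(1+1/d)^d<3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coh}}

We prove a univariate inequality with constant $1+1/d$, and then take its $d$-fold product. For $I\in\mathcal I$, write
\[
m_I=2|I|,\qquad \kappa_I(y)=|I|^{-1}\sum_{k\in I}\cos(2\pi ky).
\]
Part (a) of the next lemma adapts the sumset argument of \citet{halasz}. It uses the inequality of \citet{raikov}: $|A+B|\ge\min\{1,|A|+|B|\}$ for nonempty compact $A,B\subset\T$.

\begin{lemma}\label{lem:two}
\begin{enumerate}[label=(\alph*)]
\item Let $\mathcal J\subset\mathcal I$ be finite and nonempty, with $M=\sum_{I\in\mathcal J}m_I$. For an integer $L\ge1$, the set
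\[
G_{\mathcal J}=\Big\{y\in\T:\ \frac1M\sum_{I\in\mathcal J}m_I\{1-\kappa_I(y)^2\}\le\frac1{4L^2}\Big\}
\]
satisfies $|G_{\mathcal J}|\le4/(LM)$.
\item For every $\psi\ge0$ in $L^2(\T)$, we have $\sum_{I\in\mathcal I}m_I(\int\kappa_I^2\psi)^2\le24d\,\|\psi\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inequality $\cos(2\pi ky)\cos(2\pi ly)\le\cos^2(\pi(k+l)y)$ gives
\[
\frac1M\sum_{I\in\mathcal J}m_I\{1-\kappa_I(y)^2\}\ \ge\ \sum_{v\ge1}p_v\sin^2(\pi vy)=:\varphi(y)^2,\qquad\varphi\ge0.
\]
Here $p$ is the law of $k+l$, where $I$ is drawn with probability $m_I/M$ and $k,l$ are independent and uniform on $I$. The sets $I+I$ are disjoint, and each $v\in I+I$ has at most $|I|$ representations. Hence $p_v\le2/M$.

On $B=\{\varphi\le1/2\}$ we have $\sum_vp_v\cos(2\pi vy)\ge1/2$. Parseval's identity then gives $|B|\le2\sum_vp_v^2\le4/M$. Also $|B|<1$, because $\int\varphi^2=1/2$. By Minkowski's inequality, $\varphi(y+y')\le\varphi(y)+\varphi(y')$. The $L$-fold sumset of $A=\{\varphi\le1/(2L)\}$ thus lies in $B$, and Raikov's inequality gives $L|A|\le|B|$. Finally, $G_{\mathcal J}\subset A$.

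(b) Let $F_j(y)=|2^{-j}\sum_{k=1}^{2^j}e^{2\pi\mathrm iky}|^2$. Then $0\le F_j\le1$, $\int F_j=2^{-j}$, and $\kappa_I^2\le F_j$ when $|I|=2^j$. The Gram matrix of the functions $2^{j/2}F_j$ has nonnegative entries at most $2^{-|j-j'|/2}$. Its row sums, and hence its norm, are at most $6$. Therefore $\sum_{j\ge0}2^j(\int F_j\psi)^2\le6\|\psi\|^2$. There are at most $2d$ intervals of each length, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:one}
If $r\ge C_0\log(2d)$, then every probability density $\mu$ on $\T$ satisfies
\begin{equation}\label{eq:one}
\Big(\int\mu^{1-1/r}\Big)^r+\sum_{I\in\mathcal I}m_I\Big(\int\kappa_I^2\,\mu^{1-1/r}\Big)^r\le1+\frac1d .
\end{equation}
\end{lemma}

\begin{proof}
\textit{We first prove a weighted H\"older bound.} Let $0\le h\le1$ and $\tau=1-\int h\mu$. Let $G\subset\T$ be measurable, let $0<\omega<1$, and put $W=1_G+\omega1_{G^c}$. Suppose $r\ge4$ and $r-2\ge2\log(1/\omega)$. H\"older's inequality gives
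\[
\Big(\int h\mu^{1-1/r}\Big)^r\le\Big(\int hW^{-2/(r-2)}\mu\Big)^{r-2}\Big(\int hW\sqrt\mu\Big)^2 .
\]
Since $e^z-1\le2z$ on $[0,1]$, the first integral on the right is at most
\[
1-\tau+\frac{4\log(1/\omega)}{r-2}\,\mu(G^c).
\]
The second is at most $|G|^{1/2}+\omega\int h\sqrt\mu$, by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:holder}
\Big(\int h\mu^{1-1/r}\Big)^r\le2e^{-r\tau/2}\,\omega^{-4\mu(G^c)}\Big\{|G|+\omega^2\Big(\int h\sqrt\mu\Big)^2\Big\}.
\end{equation}

\textit{Next, we bound the sum in \eqref{eq:one}.} It suffices to treat an arbitrary finite subfamily of $\mathcal I$. Fix
\[
L=200,\qquad \omega=(6Ld)^{-1/2},\qquad \tau_0=1/(32L^2).
\]
Take $C_0$ large enough that $r\ge64L^2\log(1/\omega)$ and $r\tau_0/4\ge\log d$. Put $\tau_I=1-\int\kappa_I^2\mu$. For $j\ge1$, let $\mathcal J_j$ consist of the intervals in the subfamily with $(j-1)/r\le\tau_I<j/r$.

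Suppose $\mathcal J_j$ is nonempty, and take $G=G_{\mathcal J_j}$. Markov's inequality gives $\mu(G^c)\le4L^2j/r$, so $\omega^{-4\mu(G^c)}\le e^{j/4}$. Apply \eqref{eq:holder} with $h=\kappa_I^2$, and use both parts of Lemma \ref{lem:two}:
\begin{equation}\label{eq:level}
\sum_{I\in\mathcal J_j}m_I\Big(\int\kappa_I^2\mu^{1-1/r}\Big)^r\le2e^{-(j-1)/2}e^{j/4}\Big(\frac4L+24d\omega^2\Big)=\frac{16\sqrt e}{L}\,e^{-j/4}.
\end{equation}
The sum of these bounds over $j\ge1$ is less than $1/2$. For $z\ge0$, their sum over $j>z$ is at most $e^{-z/4}$.

\textit{Finally, we consider two cases.} Suppose $\tau_I\ge\tau_0$ for every $I$. Then only levels $j>r\tau_0$ occur, so the sum in \eqref{eq:one} is at most $e^{-r\tau_0/4}\le1/d$. The first term is at most $1$ by Jensen's inequality.

Otherwise, $\tau_I<\tau_0$ for some $I$. The set $G=G_{\{I\}}$ then has $|G|\le2/L=1/100$ and $\mu(G^c)\le4L^2\tau_0=1/8$. Apply \eqref{eq:holder} with $h=1$ and with $1/4$ in place of $\omega$. The first term in \eqref{eq:one} is at most $4(1/100+1/16)<1/2$, and the sum is at most $1/2$ by \eqref{eq:level}.
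\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coh}]
Let $r'=r/(r-1)$, and adjoin an index $0$ to $\mathcal I$ with $m_0=1$ and $\kappa_0=1$. Taking $\mu$ proportional to $g^{r'}$ in Lemma \ref{lem:one} shows that, for $g\ge0$ in $L^{r'}(\T)$,
\begin{equation}\label{eq:op}
\sum_{I\in\mathcal I\cup\{0\}}m_I\Big(\int\kappa_I^2g\Big)^r\le\Big(1+\frac1d\Big)\Big(\int g^{r'}\Big)^{r-1}.
\end{equation}
For a cell we have $|Q|=\prod_mm_{I_m}$ and $\kappa_Q(y)=\prod_m\kappa_{I_m}(y_m)$. We extend \eqref{eq:op} by induction on the number $v$ of variables, as in \citet{beckner}, keeping $\mathcal I$ fixed.

For a cell $Q'$ in the first $v-1$ variables, put $g_{Q'}(y_v)=\int\kappa_{Q'}(y')^2\nu(y',y_v)\,dy'$. Apply in turn \eqref{eq:op}, Minkowski's integral inequality with exponent $r-1=r/r'$, and the induction hypothesis:
\begin{align*}
\sum_Q|Q|\Big(\int\kappa_Q^2\nu\Big)^r
&\le\Big(1+\frac1d\Big)\sum_{Q'}|Q'|\Big(\int g_{Q'}^{r'}\Big)^{r-1}\\
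&\le\Big(1+\frac1d\Big)\Big\{\int\Big(\sum_{Q'}|Q'|\,g_{Q'}^r\Big)^{1/(r-1)}\Big\}^{r-1}\\
&\le\Big(1+\frac1d\Big)^v\Big(\int\nu^{r'}\Big)^{r-1}.
\end{align*}
Take $v=d$, and note that $(\int\nu^{r'})^{r-1}\le\|\nu\|_\infty(\int\nu)^{r-1}\le\|\nu\|_\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

The next lemma describes one stage. Let $\mathfrak T_b$ be the collection of families of cells with total size at most $b$.

\begin{lemma}\label{lem:stage}
Let $u\in L^2(\T^d)$ be real, let $b\ge1$, and let $r\ge C_0\log(2d)$ be an integer. Take $8r$ independent groups of $N$ uniform inputs, with noise as in \textup{(A2)}. Let $A_Q$ and $B_Q$ be the $2r$-th largest values, over the groups, of
\[
\Big\|\frac1N\sum_{l=1}^Nu(x_l)\overline{\phi_Q(x_l)}-\theta_Q(u)\Big\|^2
\quad\text{and}\quad
\Big\|\frac1N\sum_{l=1}^N\xi_l\overline{\phi_Q(x_l)}\Big\|^2,
\]
respectively. Then
\[
\E\max_{\mathcal T\in\mathfrak T_b}\sum_{Q\in\mathcal T}A_Q\le C\Big(\frac bN+2^{-r}\Big)\|u\|^2,
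\qquad
\E\max_{\mathcal T\in\mathfrak T_b}\sum_{Q\in\mathcal T}B_Q\le C\sigma^2\frac bN .
\]
\end{lemma}

\begin{proof}
We may assume $\|u\|=1$.

\textit{We first study one group.} Fix $\lambda\ge1$, and let $w=u\,1\{u^2\le\lambda N\}$. Then $\int|u-w|\le(\lambda N)^{-1/2}$, so
\begin{equation}\label{eq:bias}
\|\theta_Q(u)-\theta_Q(w)\|^2\le|Q|/(\lambda N).
\end{equation}
Call the group \textit{heavy} if $\sum_lu(x_l)^2>\lambda N$. This event has probability at most $1/\lambda$ and does not depend on $Q$. Define
\[
V_l=w(x_l)\overline{\phi_Q(x_l)}-\theta_Q(w),\qquad U_Q=\sum_{l\ne l'}\langle V_l,V_{l'}\rangle .
\]
Call the group \textit{coherent on $Q$} if $|U_Q|>\lambda N|Q|$.

In a group which is not heavy, $u(x_l)=w(x_l)$ for all $l$, and
\[
\sum_l\|V_l\|^2\le2|Q|\lambda N+2N\le4\lambda N|Q|.
\]
If the group is also not coherent on $Q$, then $\|\sum_lV_l\|^2\le5\lambda N|Q|$. With \eqref{eq:bias}, its squared error on $Q$ is then at most $(\sqrt5+1)^2\lambda|Q|/N\le11\lambda|Q|/N$.

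The real variable $\langle V_1,V_2\rangle$ is obtained from $|Q|w(x_1)w(x_2)\kappa_Q(x_1-x_2)$ by centering in each argument. Centering is an orthogonal projection, and distinct unordered pairs give uncorrelated terms. Hence
\[
\E U_Q^2\le2N^2|Q|^2\rho_Q,\qquad
\rho_Q=\int\kappa_Q^2\nu,\qquad
\nu(y)=\int w(x)^2w(x-y)^2dx .
\]
By Chebyshev's inequality, the group is coherent on $Q$ with probability at most $2\rho_Q/\lambda^2$. Since $\int\nu\le1$ and $\|\nu\|_\infty\le\lambda N$, Theorem \ref{thm:coh} gives
\begin{equation}\label{eq:use}
\sum_Q|Q|\rho_Q^r\le e\lambda N .
\end{equation}

\textit{Next, we combine the groups.} Let $H_\lambda$ be the event that at least $r$ groups are heavy. Let $H_{\lambda,Q}$ be the event that at least $r$ groups are coherent on $Q$. If $A_Q>11\lambda|Q|/N$, one of these events occurs. Independence and $\binom{8r}r\le22^r$ give
\[
\PP(H_\lambda)\le(22/\lambda)^r,\qquad \PP(H_{\lambda,Q})\le(44\rho_Q/\lambda^2)^r.
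\]
Now write
\[
A_Q=\frac{11|Q|}N\int_0^\infty1\{A_Q>11\lambda|Q|/N\}\,d\lambda,
\]
and split the integral at $44$. For every $\mathcal T\in\mathfrak T_b$,
\[
\sum_{Q\in\mathcal T}A_Q\le\frac{11}N\Big\{44b+\int_{44}^\infty\Big(b\,1_{H_\lambda}+\sum_Q|Q|\,1_{H_{\lambda,Q}}\Big)d\lambda\Big\}.
\]
The right side does not depend on $\mathcal T$. By \eqref{eq:use}, applied at each $\lambda$, its expectation is at most
\[
\frac{11}N\Big\{44b+b\int_{44}^\infty\Big(\frac{22}\lambda\Big)^rd\lambda+eN\int_{44}^\infty\lambda\Big(\frac{44}{\lambda^2}\Big)^rd\lambda\Big\}\le C\Big(\frac bN+2^{-r}\Big).
\]

\textit{Finally, we treat the noise.} We may assume $\sigma=1$. Repeat the argument without truncation, taking $V_l=\xi_l\overline{\phi_Q(x_l)}$ and calling a group heavy if $\sum_l\xi_l^2>\lambda N$. The $V_l$ are already centered, and the bound on $\E U_Q^2$ holds with $\nu\equiv1$. The right side of \eqref{eq:use} becomes $e$, so the final bound is $C(b+1)/N\le2Cb/N$.
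\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider stage $j$, and condition on the earlier stages. Put $u=f-f_{j+1}$ and $\theta_Q=\theta_Q(f)$. Define $A_Q$ and $B_Q$ as in Lemma \ref{lem:stage}, with parameters $r_j$, $N_j$ and $b=3s_j$.

More than half of the $b_{i,Q}$ lie within $z=\sqrt{A_Q}+\sqrt{B_Q}$ of $\theta_Q$. The ball chosen by the algorithm therefore has radius at most $2z$, and it contains one of these points. Thus
\[
\|\tilde\theta_Q-\theta_Q\|^2\le9z^2\le18(A_Q+B_Q).
\]
Let $\eta^2=\max_{\mathcal T\in\mathfrak T_b}\sum_{Q\in\mathcal T}\|\tilde\theta_Q-\theta_Q\|^2$. Since $s_j/N_j\le2^{-j/2}s/N$, Lemma \ref{lem:stage} gives
\begin{equation}\label{eq:eta}
\E(\eta^2\mid f_{j+1})\le C_1\Big\{2^{-j/2}\Big(\frac sN+2^{-r_0}\Big)\|u\|^2+\sigma^2\frac sN\Big\},
\end{equation}
where $C_1$ is absolute and does not increase with $C_0$.

Let $\mathcal S$ be the family of cells which meet a best hereditary model of size at most $s_j$. By Lemma \ref{lem:cover}, $\mathcal S\in\mathfrak T_b$. Let $\mathcal T$ be the family chosen by the algorithm, and use a family as a subscript to restrict a coefficient sequence. The optimality of $\mathcal T$ gives
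\[
\|\theta_{\mathcal S\setminus\mathcal T}\|\le\|\tilde\theta_{\mathcal S\setminus\mathcal T}\|+\eta\le\|\tilde\theta_{\mathcal T\setminus\mathcal S}\|+\eta\le\|\theta_{\mathcal T\setminus\mathcal S}\|+2\eta .
\]
Including the coefficients outside $\mathcal S\cup\mathcal T$ on both sides, we get $\|\theta_{\mathcal T^c}\|\le\|\theta_{\mathcal S^c}\|+2\eta\le a_{s_j}(f)+2\eta$. Hence
\[
\|f-f_j\|^2\le\{a_{s_j}(f)+2\eta\}^2+\eta^2\le2a_{s_j}(f)^2+9\eta^2 .
\]

Choose $C_0$, and then the constant $C$ in the theorem, so that $N\ge s$ and $9C_1(s/N+2^{-r_0})\le2^{-1/2}$. By \eqref{eq:eta}, the risks $R_j=\E\|f-f_j\|^2$ satisfy
\[
R_j\le2a_{s_j}(f)^2+2^{-(j+1)/2}R_{j+1}+9C_1\sigma^2s/N,\qquad R_{J+1}=a_0(f)^2 .
\]
On unrolling this recursion, the term from stage $j$ receives the weight $2^{-j(j+1)/4}\le2^{-j^2/4}$. These weights are summable, $\lfloor s/2^{J+1}\rfloor=0$, and $1/N\le400r_0/n$. This proves \eqref{eq:main}.
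\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}

The lower bound uses the following information inequality. It is a form of the fact that the projection entropy of a self-similar measure is limited by the ambient dimension (see \citealp{feng}). We give a direct proof.

\begin{lemma}\label{lem:info}
Let $M_0,M_1,\ldots$ be i.i.d.\ on a finite set, and attach a vector $v_m\in\mathbb R^p$ to each element $m$. Then the mutual information between $M_0$ and $Y=\sum_{i\ge0}4^{-i}v_{M_i}$ satisfies $I(M_0;Y)\le p\log4$.
\end{lemma}

\begin{proof}
Let $Z$ be an independent standard Gaussian vector, and let $h(t)$ be the differential entropy of $Y+tZ$. This is finite and nondecreasing for $t>0$. We have $Y=v_{M_0}+Y'/4$, where $Y'$ has the law of $Y$ and is independent of $M_0$. Therefore
\[
I(M_0;Y+tZ)=h(t)-\{h(4t)-p\log4\}\le p\log4 .
\]
Let $t\to0$, and use the lower semicontinuity of mutual information under weak convergence.
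\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
\textit{We first prove the upper bound.} Let $s=\lfloor n/(C\log(2d))\rfloor$, with $C$ from Theorem \ref{thm:upper}. If $s=0$, use $\hat f=0$, whose risk is at most one. Otherwise use Algorithm \ref{alg:main}. On $\mathcal F_{\alpha,d}$ we have $a_{\lfloor s/2^j\rfloor}(f)\le(2^j/s)^\alpha$, so the risk is at most $2s^{-2\alpha}\sum_j2^{2\alpha j-j^2/4}$.

For the lower bound, it suffices to give a prior on $\mathcal F_{\alpha,d}$ whose Bayes risk is large for every fixed design.

\textit{Suppose $d\le16$.} Draw $f$ uniformly from the sphere of radius $\delta=(2n+1)^{-\alpha}$ in the space of real trigonometric polynomials of degree at most $n$ in the first input. Then $f\in\mathcal F_{\alpha,d}$. This space has dimension $2n+1$, and its subspace vanishing on the design has dimension at least $n+1$. Changing the sign of the component of $f$ in that subspace preserves both the prior and the data. The Bayes risk is thus at least $\delta^2/2$, as required.

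\textit{Now suppose $d\ge17$.} Put $\ell=\log(d-1)$ and $K=\lceil6n/\ell\rceil$. Fix a real $\psi\in C_c^\infty((0,1))$ with $\|\psi\|=1$. Draw $z$ uniformly from $\{0,\ldots,K-1\}$, and independently draw $M_0,M_1,\ldots$ i.i.d.\ uniformly from $\{2,\ldots,d\}$. Writing $x^{(m)}$ for the $m$-th coordinate of $x$, define
\[
g_m(x)=\sqrt{2K}\,\psi(Kx^{(1)}-z)\cos(2\pi x^{(m)}),\qquad g=\sum_{i\ge0}4^{-i}g_{M_i}.
\]
The functions $g_2,\ldots,g_d$ are orthonormal. The surface $g$ is continuous, has $\|g\|\le4/3$, and has no interaction of more than two inputs.

\textit{A multiple of $g$ lies in $\mathcal F_{\alpha,d}$.} Let $\mathbf e_m$ denote the unit vectors. For an integer $B\ge1$, the set
\[
\{k\mathbf e_1+\epsilon\,\mathbf e_{M_i}:\ |k|\le BK,\ \epsilon\in\{-1,0,1\},\ 0\le i<B\}
\]
is hereditary and has size at most $9KB^2$. The Fourier coefficients of $\sqrt K\psi(K\cdot-z)$ have modulus $K^{-1/2}|\hat\psi(k/K)|$, where the Fourier transform $\hat\psi$ decays faster than any power. The error of this model is therefore at most
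\[
C_\alpha'B^{-2\alpha}+\tfrac43\,4^{-B}\le C_\alpha''B^{-2\alpha}.
\]
For $t\ge9K$, take $B=\lfloor\sqrt{t/(9K)}\rfloor$. For $t<9K$, use $a_t(g)\le4/3$. In both cases $a_t(g)\le\beta_\alpha\{K/(t+1)\}^\alpha$, with $\beta_\alpha$ depending only on $\alpha$. Hence $f=g/(\beta_\alpha K^\alpha)\in\mathcal F_{\alpha,d}$.

\textit{The data do not identify $M_0$.} Reveal $z$ to the emulator, and let $p$ be the number of runs in the slab $z/K\le x^{(1)}<(z+1)/K$. Then $\E p=n/K\le\ell/6$. Outputs outside this slab vanish. The values of $g$ inside it have the form in Lemma \ref{lem:info}, with $v_m$ the vector of values of $g_m$. By Fano's inequality, conditionally on $z$, every estimate $\hat M$ satisfies
\[
\PP(\hat M=M_0)\le\frac{\E p\,\log4+\log2}{\ell}\le\frac{\log4}6+\frac14<\frac12 .
\]
On the other hand, $\langle g,g_{M_0}\rangle\ge1$, while $\langle g,g_m\rangle\le1/3$ for $m\ne M_0$. If $\|\hat g-g\|<1/3$, then $M_0$ is the unique maximizer of $\langle\hat g,g_m\rangle$. It follows that $\E\|\hat g-g\|^2\ge1/18$ for every emulator $\hat g$. The Bayes risk for $f$ is thus at least $(\beta_\alpha K^\alpha)^{-2}/18$. Since $K\le C\max\{1,n/\log(2d)\}$, the proof is complete.
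\end{proof}

\subsection{Proof of Proposition \ref{prop:gp}}

\begin{proof}
(a) For each set $A$ of $q$ inputs, let $h_A(x)=\prod_{m\in A}\sqrt2\cos(2\pi x^{(m)})$. These functions are orthonormal, and each lies in a hereditary model of size $3^q$. Hence $\pm3^{-q\alpha}h_A\in\mathcal F_{\alpha,d}$. Given the design and any internal randomness, the emulator takes values in an affine space of dimension at most $n$. Averaged over $A$ and the sign, the squared distance from $\pm3^{-q\alpha}h_A$ to that space is at least $3^{-2q\alpha}\{1-n/\binom dq\}$, by Bessel's inequality.

(b) The set $\{k:\gamma_k>\gamma^*_{t+1}\}$ is hereditary and has at most $t$ elements. Therefore
\[
a_t(f)^2\le\gamma^*_{t+1}\sum_k|\theta_k(f)|^2/\gamma_k .
\]
Since $2^j(\lfloor s/2^j\rfloor+1)>s$, we have $\gamma^*_{\lfloor s/2^j\rfloor+1}\le D^j\gamma_s^*$. Theorem \ref{thm:upper} gives the result with $C_D=2\sum_{j\ge0}D^j2^{-j^2/4}$.
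\end{proof}

\end{document}
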